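# The reach of a per-sample KL coefficient: a sharp $\sqrt H$ limit on guaranteed improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Colletti and Holzinger showed that PPO-Clip has the gradient of a Kullback–Leibler penalty with one coefficient per sample. They proposed the shape of this coefficient as a design variable and asked which shapes guarantee monotone improvement. We characterise these shapes for exact advantages and determine how much the best of them can guarantee. Let the horizon be $H$ and let advantages lie in $[-1,1]$. The largest gain that one update can certify is $\frac12+o(1)$ with a scalar coefficient and $\frac12\log H+O(1)$ with one coefficient per position. With a per-sample coefficient it is
$$\Bigl(\sqrt{4-\tfrac{32}{3\pi}}+o(1)\Bigr)\sqrt H\approx0.78\sqrt H,$$
although the true gain can approach $H$. The same limit governs actual progress. On a one-parameter task, monotone scalar coefficients need $\Omega(H)$ updates, an explicit per-sample coefficient needs $O(\sqrt H)$, and every per-sample rule that never lowers the return needs $\Omega(\sqrt H)$.

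## 1 Introduction

Proximal Policy Optimization [1] trains a policy on a sum of terms, each determined by one importance ratio $w$ and one advantage $A$. Colletti and Holzinger [2] write the gradient of such a term as $(wA+\beta)\nabla\log\pi'$. PPO-KL holds $\beta$ constant, while PPO-Clip switches it between $0$ and $-wA$. They attribute the difference between the two methods to this freedom and suggest soft, asymmetric and position-aware coefficients. They leave open which choices retain the monotone-improvement guarantee of trust-region methods [3, 4].

Earlier work gives sufficient conditions for particular penalties. Achiam et al. [5] replace the maximum divergence of TRPO by an average total variation. The bound of Dayan and Hinton [6] leads to surrogates with an average KL penalty [7, 8]. A recent bound of this type, due to Gurucharan et al. [9], has a coefficient of the order of the effective horizon, and its maximiser moves each ratio by $O(1/H)$. Li et al. [10] use trajectory KL to save a factor $\sqrt H$ in the surrogate error, and Mao et al. [11] use position-dependent thresholds. Both need a divergence bound at every reachable state, which a sum over samples does not express. Mirror learning [12] proves improvement for a large family of penalties under exact maximisation over policies, and other work learns or designs the shape empirically [13, 14, 15]. We know of no earlier bound on what the whole family of shapes can guarantee.

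We show that per-sample coefficients improve the guarantee by a factor of order $\sqrt H$ and no more. The limit comes from cutting a trajectory whenever its likelihood ratio reaches a new maximum. A per-sample loss cannot distinguish the pieces from the whole, so it can certify only what the pieces gain separately. A matching construction attains the leading constant. We also classify the possible curvatures of a monotone shape. The penalty must remain active at zero advantage and must dominate a parabola in the advantage.

Section 2 fixes the setting. Section 3 characterises the monotone shapes and bounds their gain. Section 4 counts updates on an explicit task. Sections 5 and 6 discuss scope and open questions, and Appendix A computes the sharp constant.

## 2 Background

### 2.1 The performance difference

An *instance* is a finite Markov decision process of horizon $H\ge2$, together with a rollout policy $\pi$ and a new policy $\pi'$, both of full support. Write
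$$w_t=\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)},\qquad W_t=w_1\cdots w_t,\qquad W_0=1.$$
Let $A_t$ be the exact advantage of $\pi$ at $(s_t,a_t)$. Advantages are restricted to a set $\mathcal A$, which is either $[-1,1]$ or $\mathbb R$. All expectations are under $\pi$. Given the history up to $s_t$, the ratio $w_t$ has mean $1$ and $A_t$ has mean $0$. The performance difference identity [3] reads
$$D:=J(\pi')-J(\pi)=\mathbb E\sum_{t=1}^HW_tA_t=\mathbb E\sum_{t=1}^HW_{t-1}(w_t-1)A_t.\tag{1}$$

A *step* is a finitely supported law of $(w,A)\in(0,\infty)\times\mathcal A$ with mean $(1,0)$. Any rule that selects the next step from the history defines an instance. Its states are histories, its actions are the atoms of the step, $\pi$ gives their probabilities, $\pi'=w\pi$, and the reward is $A$. The value of $\pi$ is then zero at every state, so $A$ is indeed the advantage.

Two steps recur below. The *null step* is $(w,A)=(1,0)$. The *coin step* with gain $g\in(-1,1)$ is $(w,A)=(1+g\xi,\xi)$, where $\xi$ is a fair sign.

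### 2.2 The per-sample template

A detached coefficient $\beta_t(w,A)$ in the template of [2] produces the gradient of
$$S=\mathbb E\sum_{t=1}^Hf_t(w_t,A_t),\qquad f_t(w,A)=\int_1^w\Bigl(A+\frac{\beta_t(u,A)}u\Bigr)du.$$
We call $(f_t)$ a *shape* if each $f_t$ is locally Lipschitz in $w$ and
$$f_t(1,A)=0,\qquad\partial_wf_t(1,A)=A+b_t$$
for a constant $b_t$. The last condition makes the first inner-loop step a policy gradient. The coefficient is recovered as $\beta_t=w(\partial_wf_t-A)$.

PPO-KL is the shape $A(w-1)+\beta\log w$. PPO-Clip is the shape $\min\{wA,\operatorname{clip}(w)A\}-A$.

### 2.3 Monotone improvement

The inner loop starts at $S=0$. A shape is *monotone* if $S>0$ implies $D\ge0$ on every instance. As in [8], this guarantee covers every policy class and every inner loop that increases the surrogate.

## 3 The limit of the per-sample view

### 3.1 Characterisation of monotone shapes

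We use the following standard form of Lagrange duality.

**Lemma 1.** *Let $z_0$ be an interior point of a convex set $K\subseteq\mathbb R^2$, and let $h:K\to\mathbb R$. Suppose $\mathbb Eh(z)\le c$ for every finitely supported $z$ in $K$ with mean $z_0$. Then $h(z)\le c+\ell(z-z_0)$ on $K$ for some linear $\ell$.*

*Proof.* Let $\hat h(z)$ be the supremum of $\mathbb Eh$ over finitely supported laws with mean $z$. It is concave, dominates $h$, and satisfies $\hat h(z_0)\le c$. It is finite, because $z_0$ is a proper convex combination of any given point with another point of $K$. Take $\ell$ to be a supergradient at $z_0$. ∎

The passage from an inequality to a potential in the next theorem is Burkholder's method [16].

**Theorem 1 (Characterisation).** *For a shape, the following are equivalent.*

1. *It is monotone.*
2. *$S\le D$ on every instance.*
3. *There are functions $U_0,\dots,U_H:(0,\infty)\to[0,\infty)$ with $U_0(1)=0$, and real functions $\lambda_t,\mu_t$, such that*
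$$f_t(w,A)\le W(w-1)A+U_{t-1}(W)-U_t(Ww)+\lambda_t(W)(w-1)+\mu_t(W)A\tag{2}$$
*for all $w>0$, $A\in\mathcal A$ and $W>0$. For $t=1$, only $W=1$ is required.*

*Proof.* Statement 2 clearly implies statement 1.

*From 3 to 2.* Put $W=W_{t-1}$ in (2), sum over $t$, and take expectations. The multiplier terms vanish and the potentials telescope, leaving $S\le D-\mathbb EU_H(W_H)\le D$.

*From 1 to 2.* Suppose some instance has $S_0>D_0$. Start in it with probability $q$. Otherwise play one coin step with gain
$$g=-\frac{q(S_0+D_0)}{2(1-q)},$$
followed by null steps. This second branch has $D=g$ and $S=g+o(g)$. For small $q$, the mixture therefore has
$$S=\tfrac q2(S_0-D_0)+o(q)>0,\qquad D=-\tfrac q2(S_0-D_0)<0.$$

*From 2 to 3.* Set $U_0=0$. For $t\ge1$, let $U_t(W)$ be the supremum of $S-WD$ over instances whose first $t$ steps are null. Then $U_t\ge0$ and $U_t(1)=0$.

Play null steps before time $t$ and any step at time $t$. Follow each atom by a continuation approaching the supremum $U_t(Ww)$. By (1),
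$$\mathbb E\bigl[f_t(w,A)-W(w-1)A+U_t(Ww)\bigr]\le U_{t-1}(W),$$
where $W=1$ if $t=1$. Every $w>0$ occurs in some step, so taking $W=1$ shows that $U_t$ is finite. Lemma 1 at $z_0=(1,0)$ now gives (2). ∎

A monotone surrogate thus certifies its own value as a gain. We write $\Gamma(f)$ for the supremum of $S$ over instances with $\mathcal A=[-1,1]$.

### 3.2 Curvature of a monotone shape

We first solve (2) with an entropy potential. Let $k(w)=w\log w-w+1$, which satisfies
$$k(Ww)=k(W)+Wk(w)+(w-1)W\log W.\tag{3}$$
Choose $\Delta_t>0$ and $m_t\in\mathbb R$ for $t\ge2$. Set $m_1=0$ and $c_t=\sum_{s>t}\Delta_s$. Take $U_0=0$ and, for $t\ge1$,
$$U_t=c_tk,\qquad\lambda_t(W)=c_tW\log W-m_t(W-1),\qquad\mu_t=0.$$
For $t\ge2$, the right side of (2) becomes
$$m_t(w-1)+Wy_t+\Delta_tk(W),\qquad y_t=(A-m_t)(w-1)-c_tk(w).$$
It is minimised at $W=e^{-y_t/\Delta_t}$. This is the entropy–exponential duality also used in relative entropy policy search [17]. By Theorem 1, the *exponential shape*
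$$f_1=y_1,\qquad f_t=m_t(w-1)+\Delta_t\bigl(1-e^{-y_t/\Delta_t}\bigr)\quad(t\ge2)\tag{4}$$
is monotone, with no bound on rewards or advantages.

Say that a shape has *curvature* $(\kappa_t)$ if, for every $t$ and $A$,
$$f_t(1+x,A)=(A+b_t)x-\tfrac12\kappa_t(A)x^2+o(x^2).$$
PPO-KL has curvature $\beta$, and PPO-Clip has curvature $0$.

**Theorem 2 (Curvatures).** *Let $\mathcal A=\mathbb R$. Real functions $\kappa_1,\dots,\kappa_H$ form the curvature of a monotone shape if and only if there are $\Delta_t>0$ and $m_t\in\mathbb R$ such that, with $c_t=\sum_{s>t}\Delta_s$,*
$$\kappa_1(A)\ge c_1,\qquad\kappa_t(A)\ge c_t+\frac{(A-m_t)^2}{\Delta_t}\quad(t\ge2).\tag{5}$$
*For $\mathcal A=[-1,1]$ and even functions $\kappa_t$, the same holds with $m_t=0$.*

*Proof. Sufficiency.* Expanding (4) gives equality in (5). Any larger curvature is obtained by subtracting a nonnegative, $A$-dependent multiple of $(w-1)^2$. This preserves $S\le D$.

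*Necessity.* Consider a finite probability tree with labels $(x_t,A_t)$ of conditional mean zero. Put $w_t=1+\delta x_t$ and $M_t=x_1+\dots+x_t$. Expanding $D-S\ge0$ to order $\delta^2$ gives
$$\mathbb E\sum_t\bigl[-2M_{t-1}x_tA_t-\kappa_t(A_t)x_t^2\bigr]\le0.\tag{6}$$
For $t\ge1$, let $C_t\ge0$ be the supremum of this expected sum over the times after $t$, when the process starts from $M_t=1$. Thus $C_H=0$. Scaling the increments shows that $C_tM^2$ can be approached from any starting value $M\ne0$. From $M=0$, null steps give $0$.

Start from $M_{t-1}=0$. Let $(x_t,A_t)$ equal $(1,a)$, $(-1,a)$ and $(0,-a)$ with probabilities $\frac14,\frac14,\frac12$. Then (6) gives $C_t\le\kappa_t(a)$ for every $a$. In particular, $C_t$ is finite.

For $t\ge2$, start instead from $M_{t-1}=1$. Every centred law of $(x,A)$ then satisfies
$$\mathbb E\bigl[-2xA-(\kappa_t(A)-C_t)x^2\bigr]\le C_{t-1}-C_t=:\Delta_t.\tag{7}$$
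With this definition $c_t=C_t$, so $\kappa_1\ge c_1$.

*Case $\mathcal A=\mathbb R$.* Lemma 1 bounds the integrand of (7) by $\Delta_t-2m_tx+\mu A$ for some $m_t$ and $\mu$. Setting $x=0$ forces $\mu=0$. Hence, for all $x$ and $A$,
$$(\kappa_t(A)-c_t)x^2+2(A-m_t)x+\Delta_t\ge0.$$

*Case $\mathcal A=[-1,1]$.* The law with equally likely atoms $\pm(x,A)$ gives the same inequality with $m_t=0$.

In both cases, taking $A\ne m_t$ shows that $\Delta_t>0$. The discriminant then gives (5). ∎

### 3.3 Gain of a scalar coefficient

From now on $\mathcal A=[-1,1]$. Put $g_t=\mathbb E[(w_t-1)A_t]\in(-1,1)$. Draw a sign $\xi_t$ with conditional mean $A_t$ given $(w_t,A_t)$. It is fair, and
$$\mathbb E[w_t\mid\xi_t]=1+g_t\xi_t.\tag{8}$$

Consider $f_t=A(w-1)+\beta_t\log w$, where $\beta_t$ depends only on the position.

**A necessary condition.** After null steps, offer two actions of advantage zero at time $t$. The first has probability $q$ under $\pi$ and $u$ under $\pi'$, and leads to $H-t$ coin steps with gain $-g$. The second leads to null steps. Then $D=-ug(H-t)$, while $S\to\beta_t\log(1-u)$ as $q\to0$. Letting $g\to1$ and $u\to0$ in $S\le D$ shows that monotonicity requires
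$$\beta_t\ge H-t.\tag{9}$$
By (8) and Jensen's inequality, $\mathbb E\log w_t\le-g_t^2/2$. Time $t$ therefore contributes at most $\min\{1,1/(2\beta_t)\}$ to $S$.

**A sufficient condition.** This is the argument of [6, 9]. Since $A_s+1\ge0$ and $W-1\ge\log W$,
$$D=\sum_s\mathbb E[(W_s-1)(A_s+1)]\ge\sum_t\mathbb E[(A_t+1+H-t)\log w_t].$$
Also $A\log w\ge A(w-1)-(w-1-\log w)$. Hence $\beta_t\ge H-t+2$ suffices for monotonicity. Coin steps with $g_t=1/\beta_t$ then contribute $1/(2\beta_t)-O(\beta_t^{-3})$ each.

### 3.4 Gain of a per-sample coefficient

Fix any monotone shape and any instance. The marginal law $\nu_t$ of $(w_t,A_t)$ is a step, and $S$ depends only on these marginals. We may therefore draw the pairs independently from $\nu_1,\dots,\nu_H$. Define the multiplicative Lindley recursion [18]
$$Z_0=1,\qquad Z_t=\min\{1,Z_{t-1}w_t\}=\min_{0\le r\le t}\ \prod_{s=r+1}^tw_s.$$

The times at which $Z_r=1$ cut the trajectory into pieces. Let $I_r$ be the instance that is null through time $r$ and then plays $\nu_{r+1},\nu_{r+2},\dots$. It returns to null steps after the first time $t>r$ at which $w_{r+1}\cdots w_t\ge1$.

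Conditional on $Z_r=1$, the next piece is a copy of $I_r$. Within that piece, $Z_{t-1}$ is the running product that appears in (1). Theorem 1 applied to each $I_r$ gives
$$S=\sum_{r<H}\mathbb P(Z_r=1)\,S(I_r)\le\sum_{r<H}\mathbb P(Z_r=1)\,D(I_r)=\sum_t\mathbb E[Z_{t-1}]\,g_t.$$

The variable $Z_t$ is concave in each ratio separately. Replacing a ratio by its conditional mean (8), or by its mean $1$, cannot decrease $\mathbb EZ_t$. Drop the negative terms of the sum and reset the corresponding $g_t$ to zero. We obtain
$$S\le\sum_{t=1}^Hz_{t-1}g_t,\tag{10}$$
where $g_t\in[0,1)$ and $z_t$ is the value of $\mathbb EZ_t$ for independent coin steps with these gains.

**Theorem 3 (Largest certified gain).** *Every monotone shape satisfies $\Gamma(f)\le2\sqrt H$. As $H\to\infty$, the supremum of $\Gamma(f)$ over monotone shapes is*

1. *$\frac12+o(1)$ if the coefficient is one scalar;*
2. *$\frac12\log H+O(1)$ if it depends only on $t$;*
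3. *$\bigl(\sqrt{4-32/(3\pi)}+o(1)\bigr)\sqrt H$ if it may depend on $(t,w,A)$.*

*Proof.* For coin steps, $Z_t\le\min\{1,W_t\}\le\sqrt{W_t}$. Moreover,
$$\bigl(\mathbb E\sqrt{1+g\xi}\bigr)^2=\tfrac12\bigl(1+\sqrt{1-g^2}\bigr)\le1-g^2/4.$$
Consequently,
$$z_t^2\le\prod_{s\le t}(1-g_s^2/4).\tag{11}$$
Telescoping gives $\sum_tz_{t-1}^2g_t^2\le4$. The Cauchy–Schwarz inequality in (10) yields $S\le2\sqrt H$.

Statements 1 and 2 follow from Section 3.3. Their upper bounds use (9). Their lower bounds use $\beta=H+1$ and $\beta_t=H-t+2$, respectively. Statement 3 is proved in Appendix A. ∎

### 3.5 Interpretation

Theorem 2 requires $\kappa_t(0)>0$ at every $t<H$. A zero-advantage action can redirect the trajectory, so moving its probability must carry a cost. The clip, its soft ramp [2], and the shapes of [14, 15] all vanish at $A=0$. No choice of their widths makes them monotone in the sense of Section 2.3.

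The exponential shape keeps one feature of the clip. With $m_t=0$ and $t\ge2$, its coefficient is
$$\beta_t(w,A)=-wA+w(A-c_t\log w)\,e^{-y_t/\Delta_t}.$$
The first term is the value that kills the gradient in [2]. It takes over once the penalised gain $y_t$ is large compared with $\Delta_t$.

This shape already has the optimal order. Take $m_t=0$ and $\Delta_t=H^{-1/2}$, and let $x=w-1$ satisfy $|x|\le\frac12H^{-1/2}$. Since $0\le k(w)\le x^2$ and $c_t\le\sqrt H$, we have $|y_t|\le\frac32|x|\le H^{-1/2}$. The inequality $1-e^{-u}\ge u-u^2$ for $|u|\le1$ gives
$$f_t(1+x,A)\ge Ax-4\sqrt H\,x^2.\tag{12}$$
Its local penalty has size $\sqrt H$, whereas (9) forces a scalar penalty to have size $H$.

## 4 A one-parameter benchmark

Theorem 3 bounds the certified gain. We now show that the actual gain is also limited when states that prefer different actions share a parameter.

### 4.1 Setup

At each time the state is a fresh sign $\sigma_t$, equal to $+1$ with probability $\frac34$. The action is $a_t\in\{-1,1\}$ and the reward is $\sigma_ta_t/2$. The policy $\pi_\theta$ plays $+1$ with probability $\theta$ in every state. Thus
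$$J(\theta)=\tfrac H2\bigl(\theta-\tfrac12\bigr),\qquad A_t=\tfrac12\sigma_t(a_t-2\theta+1)\in[-1,1].$$
Training starts at $\theta=\frac12$. We count the updates needed to reach $\theta\ge\frac34$, which closes half of the gap to the best return in this class.

A *per-sample rule* chooses $\theta'$ using only the marginal law, for each $t$, of the pair consisting of $A_t$ and the function $\theta'\mapsto w_t$. This includes any shape with any inner loop, coefficients tuned from those laws, and early stopping on the average KL. The rule is *safe* if it never lowers the return in any environment with this policy class and advantages in $[-1,1]$.

### 4.2 Results

**Theorem 4 (Number of updates).**

1. *Every safe per-sample rule needs at least $\sqrt{H/32}$ updates.*
2. *The shape used in (12) needs at most $\lceil100\sqrt H\rceil$ updates if each inner loop attains half of the supremum of $S$.*
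3. *A monotone coefficient depending only on $t$ needs at least $(H-1)/2$ updates if each update has $S>0$.*

*Proof.* Write $d=\theta'-\theta$.

*Statement 1.* Given $\theta$, build a second environment as follows. Set $\sigma_t=-1$ on the event of $\pi_\theta$-probability $\frac14$ where the number of earlier $+1$ actions is largest, breaking ties at random. Set $\sigma_t=+1$ on the complementary event $B_t$. Pay the reward $\frac12\sigma_t(a_t-2\theta+1)$, which is also the advantage.

Each pair $(\sigma_t,a_t)$ has the same law as in the benchmark. The rule therefore makes the same update in both environments.

Suppose $d>0$. Then $W=W_{t-1}$ increases with the number of $+1$ actions. There is thus a level $\ell$ with $W\le\ell$ on $B_t$ and $W\ge\ell$ off $B_t$. It follows that
$$\mathbb E[W\mathbf 1_{B_t}]\le\sqrt\ell\;\mathbb E[\sqrt W\mathbf 1_{B_t}]\le4\,\mathbb E[\sqrt W\mathbf 1_{B_t^c}]\;\mathbb E[\sqrt W\mathbf 1_{B_t}]\le\bigl(\mathbb E\sqrt W\bigr)^2.$$
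The right side is $\rho^{2(t-1)}$, where $\rho=\sqrt{\theta\theta'}+\sqrt{(1-\theta)(1-\theta')}$ satisfies
$$1-\rho^2=\frac{d^2}{\bigl(\sqrt{\theta'(1-\theta)}+\sqrt{\theta(1-\theta')}\bigr)^2}\ge d^2.$$
By (1), the second environment has
$$D=d\sum_t\bigl(2\,\mathbb E[W_{t-1}\mathbf 1_{B_t}]-1\bigr)\le d\Bigl(\frac2{d^2}-H\Bigr).$$
Safety forces $d\le\sqrt{2/H}$, and $\theta$ must increase by $\frac14$ in total.

*Statement 2.* For $\theta\in[\frac12,\frac34]$, consider the candidate $d=1/(100\sqrt H)$. It has $|w-1|\le4d$ and $\mathbb E(w-1)^2\le16d^2/3$. By (12),
$$S\ge H\bigl(\tfrac d2-\tfrac{64}3\sqrt H\,d^2\bigr)\ge\tfrac14Hd.$$
The chosen update therefore has $D\ge Hd/8$. It increases $\theta$ by at least $1/(400\sqrt H)$.

*Statement 3.* By (9), $\sum_t\beta_t\ge H(H-1)/2$. Pinsker's inequality gives $S\le Hd/2-H(H-1)d^2$. Hence $S>0$ requires $d<1/(2(H-1))$. ∎

| Monotone surrogate | Largest certified gain | Updates on the benchmark |
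|---|---|---|
| Scalar $\beta$ | $\frac12+o(1)$ | $\Omega(H)$ |
| Position-only $\beta_t$ | $\frac12\log H+O(1)$ | $\Omega(H)$ |
| Best per-sample $\beta_t(w,A)$ | $(0.7776\ldots+o(1))\sqrt H$ | $\Theta(\sqrt H)$ |
| Full trajectory weights, equation (1) | $H$ | $1$ |

*Table 1: The guarantee available from each kind of surrogate, with exact expectations.*

## 5 Discussion

The distinction between scalar and per-sample coefficients drawn in [2] is worth a factor of order $\sqrt H$ in guaranteed improvement. A second factor of $\sqrt H$ separates every monotone shape from the true objective. That loss comes from discarding the dependence between times, and reshaping the individual terms cannot recover it.

The results concern worst-case guarantees with exact advantages and expectations. They do not rank methods on a particular benchmark such as MuJoCo, and they ignore the sampling variance of trajectory weights. The $\sqrt H$ scale uses the normalisation $|A|\le1$ at each time, so it does not describe tasks whose total return lies in $[0,1]$. Theorem 1 characterises shapes through the existence of potentials, and Theorem 2 makes this explicit only to second order.

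## 6 Future work

**Finite batches.** The exponential shape has a steep negative tail. It remains to determine how many samples are needed to estimate a monotone surrogate whose gain has order $\sqrt H$.

**Boundedness.** Colletti and Holzinger also ask which shapes preserve boundedness guarantees. We have treated only the improvement half of their question.

## Appendix A The sharp constant

Norms and inner products below are in $L^2(0,\infty)$. For a standard Brownian motion $B$, define
$$G(v)=\mathbb E\min_{0\le u\le v}e^{B_u-u/2}.$$
We compute $\|G\|$ and then show that it is the constant in Theorem 3.

### A.1 The norm of $G$

Transforms of this kind are classical for reflected Brownian motion [19]. Given $\omega>0$, let $p>1$ solve $p(p-1)=2\omega$. Let $T_y$ be the time at which $e^{B_u-u/2}$ first reaches $y\in(0,1)$.

The martingale $e^{-\omega u+(1-p)(B_u-u/2)}$ is bounded up to $T_y$, so optional stopping gives $\mathbb Ee^{-\omega T_y}=y^{p-1}$. Since $G(v)=\int_0^1\mathbb P(T_y>v)\,dy$,
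$$\int_0^\infty e^{-\omega v}G(v)\,dv=\frac{1-1/p}\omega=\frac2{p^2}=\frac8{(1+\sqrt{1+8\omega})^2}.\tag{13}$$
The elementary integral
$$\int_0^\infty\frac{y^2\,dy}{(1+y^2)^2(r^2+y^2)}=\frac\pi{4(1+r)^2}$$
and uniqueness of Laplace transforms imply
$$G(v)=\frac4\pi\int_0^\infty\frac{y^2}{(1+y^2)^2}\,e^{-(1+y^2)v/8}\,dy.\tag{14}$$
Combining (13) and (14),
$$\|G\|^2=\frac{32}\pi\int_0^\infty\frac{y^2\bigl(3+y^2-2\sqrt{2+y^2}\bigr)}{(1+y^2)^4}\,dy.$$
The rational part of the integral equals $\pi/8$. For the remaining part, the substitution $u=y/\sqrt{2+y^2}$ gives
$$\int_0^\infty\frac{y^2\sqrt{2+y^2}}{(1+y^2)^4}\,dy=4\int_0^1\frac{u^2(1-u^2)}{(1+u^2)^4}\,du=\frac43\Bigl[\Bigl(\frac u{1+u^2}\Bigr)^3\Bigr]_0^1=\frac16.$$
Therefore $\|G\|^2=4-32/(3\pi)$.

### A.2 No shape exceeds the constant

Start from (10), and fix $\delta\in(0,\frac12)$ and $V>0$. By (11), the terms with $g_t>\delta$ sum to at most
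$$\sum_{j\ge0}(1-\delta^2/4)^{j/2}\le8/\delta^2.$$
Account for these terms separately and reset their gains to zero, which cannot decrease any $z_t$. Put $v_t=\sum_{s\le t}g_s^2$.

We claim that $z_t-G(v_t)\to0$ as $\delta\to0$, uniformly over gain sequences and times with $v_t\le V$. The increment $\log(1+g\xi)$ has size at most $2\delta$, mean $-\frac12g^2(1+O(\delta^2))$ and variance $g^2(1+O(\delta^2))$. The variable $\log Z_t$ is the minimum partial sum of these increments, taken in reverse order.

We use the invariance principle [20]. For arrays of independent centred increments whose maximum size tends to zero and whose total variance tends to $v>0$, the partial-sum path indexed by variance converges weakly to Brownian motion on $[0,v]$. Along any sequence with $\delta\to0$ and $v_t\to v$, it gives $z_t\to G(v)$, because $0\le Z_t\le1$. For $v=0$ the same conclusion follows from Kolmogorov's maximal inequality. Compactness of $[0,V]$ and continuity of $G$ prove the claim.

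The terms of $\sum_tz_{t-1}^2g_t^2$ with $v_{t-1}\le V$ thus approximate a Riemann sum for $G^2$. They total at most $\|G\|^2+o_\delta(1)$. By (11), $z_t^2\le e^{-v_t/4}$, so the other terms total at most $5e^{-V/4}$. The Cauchy–Schwarz inequality gives
$$\Gamma(f)\le\frac8{\delta^2}+\sqrt H\,\bigl(\|G\|^2+o_\delta(1)+5e^{-V/4}\bigr)^{1/2}.$$
Divide by $\sqrt H$ and let $H\to\infty$, then $\delta\to0$, then $V\to\infty$.

### A.3 Shapes that attain the constant

**One power potential.** For $p>1$, let $\psi_p(W)=W^p-1-p(W-1)$ on $[0,1]$ and $\psi_p(W)=0$ for $W\ge1$. This function is nonnegative, bounded, nonincreasing and $C^1$. Write $e_p(g)=\mathbb E(1+g\xi)^p\ge1$. For every $W>0$,
$$e_p(g)\psi_p(W)-\mathbb E\psi_p\bigl(W(1+g\xi)\bigr)+p\bigl(e_p(g)-1\bigr)W\ge(p-1)\bigl(e_p(g)-1\bigr).\tag{15}$$
For $W\le1$, this follows by bounding the expectation by $e_p(g)W^p-1-p(W-1)$. For $W\ge1$, the left side is nondecreasing in $W$.

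**A mixture of potentials.** Fix $V>0$, $\tau\in(0,1)$, and a finite sum $a(v)=\sum_j\alpha_je^{-\omega_jv}$ with $\alpha_j,\omega_j>0$. Let $p_j>1$ solve $p_j(p_j-1)=2\omega_j$, and put $N=\tau\sqrt H/\|a\|$. Starting from $v_0=0$, define
$$g_t=\frac\tau{Na(v_{t-1})},\qquad v_t=v_{t-1}+g_t^2,$$
until the first $n$ with $v_n\ge V$. The gains are uniformly $O(1/N)$, and
$$n=\frac{N^2}{\tau^2}\sum_{t\le n}a(v_{t-1})^2g_t^2=H\Bigl(\frac{\int_0^Va^2}{\|a\|^2}+o(1)\Bigr).$$
Thus $n\le H$ for large $H$. Set $g_t=0$ for $t>n$, and define
$$u_0^j=\frac{N\alpha_j}{p_j\omega_j},\qquad u_t^j=\frac{u_{t-1}^j}{e_{p_j}(g_t)},\qquad\Psi_t=\sum_ju_t^j\psi_{p_j}.$$
Since $\log e_{p_j}(g)=\omega_jg^2+O(g^4)$, we have, uniformly for $t\le n$,
$$u_t^j=u_0^je^{-\omega_jv_t}(1+o(1)),\qquad\sum_jp_j(u_{t-1}^j-u_t^j)=\tau g_t(1+o(1))\le g_t.$$
Multiply (15) by $u_t^j$ and sum over $j$. For every $t\le H$ and $W>0$,
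$$Wg_t+\Psi_{t-1}(W)-\mathbb E\Psi_t\bigl(W(1+g_t\xi)\bigr)\ge\gamma_t:=\sum_j(p_j-1)(u_{t-1}^j-u_t^j).\tag{16}$$
These lower bounds sum to
$$\sum_t\gamma_t=N\Bigl(\sum_j\frac{2\alpha_j}{p_j^2}\bigl(1-e^{-\omega_jV}\bigr)+o(1)\Bigr).\tag{17}$$

**From potentials to a shape.** Put $\eta=e^{-H}/H$ and $U_t=\Psi_t+\eta(H-t)k$. Let $\lambda_t(W)$ be the secant slope of $w\mapsto U_t(Ww)$ between $1-g_t$ and $1+g_t$. If $g_t=0$, use the derivative at $1$. Define
$$f_t(w,A)=\inf_{W>0}\bigl[W(w-1)A+U_{t-1}(W)-U_t(Ww)+\lambda_t(W)(w-1)\bigr].$$

By (3), the terms in $(w-1)W\log W$ cancel. The bracket equals $\eta k(W)+O(1+W)$, locally uniformly in $(w,A)$. The bracket and its $w$-derivative extend continuously to $W=0$. The infimum is therefore locally a minimum over a compact interval, and $f_t$ is finite and locally Lipschitz.

At $w=1$, the bracket is $U_{t-1}(W)-U_t(W)\ge\eta k(W)$. Its minimum is zero and is attained only at $W=1$. By Danskin's theorem [21], a compact minimum of this kind is differentiable where the minimiser is unique, with the derivative evaluated at that minimiser. Hence
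$$f_t(1,A)=0,\qquad\partial_wf_t(1,A)=A+\lambda_t(1).$$
Thus $(f_t)$ is a shape. It satisfies (2) by construction, so it is monotone.

**Its gain.** At either atom $(1\pm g_t,\pm1)$ of the coin step, the choice of $\lambda_t$ makes the bracket equal to
$$Wg_t+U_{t-1}(W)-\mathbb EU_t\bigl(W(1+g_t\xi)\bigr).$$
By (3), (16) and $\mathbb Ek(1+g_t\xi)\le1$, this is at least
$$\gamma_t+\eta\bigl(k(W)-HW\bigr)\ge\gamma_t-\eta e^H=\gamma_t-1/H.$$
Independent coin steps therefore give $S\ge\sum_t\gamma_t-1$. Use (17) and (13), and let $H\to\infty$, then $V\to\infty$ and $\tau\to1$. We obtain
$$\liminf_{H\to\infty}\ \sup_{f\text{ monotone}}\frac{\Gamma(f)}{\sqrt H}\ge\frac{\langle a,G\rangle}{\|a\|}.$$

Finally, Riemann sums for (14) are admissible choices of $a$. They converge to $G$ pointwise and are dominated by a constant multiple of $e^{-v/8}$, so they converge in $L^2$. The right side therefore approaches $\|G\|$, which completes the proof of Theorem 3. ∎
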